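\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Zero-Free Disc for the MGF and a Uniform Outage Formula in Optical MIMO Communication With Unequal Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly coupled optical fiber with $l$ modes, $n$ of which are received, is modeled by the Jacobi multiple input multiple output (MIMO) channel. We study its mutual information for an arbitrary transmission covariance matrix. We prove that the moment generating function (MGF) has no zeros in a complex disc $|s|\le c\rho$, where $\rho$ is explicit. In this disc it equals $\exp[F(s)+O(|s|/\rho)]$, where $F$ is obtained from at most two algebraic equations. The constants are absolute, with no assumption on the numbers of modes, the powers or the signal-to-noise ratio. This bounds all cumulants of order three and higher, and the bounds are attained up to a factor $C^k$ at order $k$. It also gives the outage probability at $x$ standard deviations from the mean with \emph{relative} error $O((1+x)\varepsilon)$, for $x\le c/\varepsilon$. The explicit parameter $\varepsilon$ tends to zero, uniformly in the power allocation, when $n$ and $l-n$ grow. With one evaluation of the exact MGF, the relative error is $O(\sqrt\varepsilon)$ throughout this range.
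\end{abstract}

\section{Introduction}\label{sec1}

Space division multiplexing sends several signals through the modes or cores of one optical fiber. The modes couple randomly, and the coupling changes slowly compared with the duration of a codeword. Performance is then governed by the outage probability, that is, the cumulative distribution function (CDF) of the mutual information (MI). Optical links are designed for very small outage probabilities~\cite{WF}, so a useful approximation must have a small relative error.

For strong coupling and negligible loss, the channel matrix is a block of a Haar unitary matrix~\cite{WF,DFS}. For this Jacobi channel with equal powers, Karadimitrakis \emph{et al.}~\cite{KMV} computed the large-system outage exponent by the Coulomb gas method. Zhang \emph{et al.}~\cite{ZXSD} proved a central limit theorem with a bound on the absolute error, for equal powers and proportional dimensions. For wireless channels with independent entries, tails and cumulants have been studied through Coulomb gases and Painlev\'e equations~\cite{KMMC,CM,LMC}. Central limit theorems for correlated wireless channels are known at fixed signal-to-noise ratio (SNR), for bounded correlations and proportional dimensions~\cite{HKLNP,LLP}.

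With unequal powers, the MI is no longer a function of the eigenvalues of the Jacobi ensemble. Laha and Kumar~\cite{LK} expressed its MGF as a determinant and compared Gaussian and Weibull fits with simulations. They observed deviations in the tails and suggested the skewness as a rough guide for choosing between the fits. This leaves open what the tails are for a general allocation, and how far from the mean the Gaussian formula can be trusted.

In the present work we estimate the MGF in a complex disc, with constants that depend on no channel parameter (Theorem~\ref{thm1}). We deduce formulas for the outage probability with controlled relative error (Theorem~\ref{thm2}), and a precise form of the skewness rule. For proportional dimensions and powers of order one, the formulas reach outage probabilities $e^{-cl^2}$. They do not cover all rates, and we do not compute the constants. To our knowledge, such uniformity in the SNR and the dimensions is new even for equal powers.

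We view a zero of the MGF as a degenerate interpolation problem and exclude it by a Riemann--Hilbert argument. The formulation follows those for orthogonal polynomials and Toeplitz determinants~\cite{FIK,BDJ}, with the size of the determinant replaced by a complex number. We use the steepest descent method of Deift and Zhou~\cite{DZ} and a differential identity of Jimbo--Miwa--Ueno type~\cite{JMU}. Local models of growing order occur in~\cite{BLM}. Complex asymptotics of related unitary integrals at small coupling are studied in~\cite{Novak}, and the passage from zeros to limit theorems in~\cite{LPRS}.

Section~\ref{sec2} states and proves the estimate for the MGF. Section~\ref{sec3} treats the CDF and the survival function (SF). Section~\ref{sec4} discusses the range and the sharpness of the results, and Section~\ref{sec5} concludes. One estimate is proved in the Appendix.

\section{Calculation of MGF}\label{sec2}

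The channel is $\mathbf y=\mathbf{Hx}+\mathbf z$. Here $\mathbf z$ is standard complex Gaussian noise and $\mathbf H$ is an $n\times m$ block of an $l\times l$ Haar unitary matrix, with $m\le l$ and $r=l-n\ge1$. For a transmission covariance matrix $\mathbf Q\ge0$, the MI and its MGF are
\[
I=\ln\det(\mathbf 1_n+\mathbf{HQH}^\dagger),\qquad M(s)=\mathbb E\,e^{sI},\quad s\in\mathbb C .
\]
Let $q_1,\dots,q_m$ be the eigenvalues of $\mathbf Q$. Put $a_i=1+q_i$ for $i\le m$ and $a_i=1$ for $m<i\le l$. We exclude the case in which all $a_i$ are equal, since $I$ is then constant. Sums over $i$ run from $1$ to $l$ unless indicated otherwise. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, are absolute.

Let $w_0>0$ be the unique number for which the quantities $p_i=w_0a_i/(1+w_0a_i)$ sum to $n$. Write $\bar p=n/l$, $d_i=p_i-\bar p$ and $d=\max|d_i|$, and define
\begin{gather*}
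V=\sum_ip_i(1-p_i),\qquad V_0=\frac{nr}l=V+\sum_id_i^2,\qquad V_*=\max(V,\tfrac14),\\
\rho=V_*/d,\qquad \vartheta=1-V/V_0,\qquad \sigma^2=\ln(V_0/V_*),\\
\mu=\sum_i\ln(1+w_0a_i)-n\ln w_0+n\ln n+r\ln r-l\ln l .
\end{gather*}
We will use
\begin{equation}\label{elem}
\sum_i|d_i|\le2V_0,\qquad \sigma^2\ge\vartheta/2,\qquad \vartheta\rho^2\ge1/32 .
\end{equation}
The first inequality follows from $|d_i|\le p_i(1-\bar p)+\bar p(1-p_i)$, and the second from $V_0\ge1/2$. For the third, $\vartheta\rho^2\ge V_0/4$ if $V\ge V_0/2$, while otherwise $\vartheta\ge1/2$ and $\rho\ge1/4$.

Consider the following equations for $(w,\xi)$:
\begin{equation}\label{wxi}
\sum_i\frac{wa_i}{\Delta_i}=n+s,\qquad \sum_i\frac1{\Delta_i}=r+s,\qquad
\Delta_i=\sqrt{(1+wa_i)^2-4\xi wa_i}.
\end{equation}
By the implicit function theorem, they have a unique analytic solution near $s=0$ that starts from $(w_0,0)$, and $\xi(s)=s/V+O(s^2)$. If $V\ge1/4$, define $F$ by
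\begin{equation}\label{defF}
F(0)=0,\qquad F'(0)=\mu,\qquad F''(s)=\ln\frac{\xi(s)(n+s)(r+s)}{s(l+s)} .
\end{equation}
If $V<1/4$, as happens for $m=n$ at very high SNR, put $F(s)=\mu s+\sigma^2s^2/2$. In both cases $F''(0)=\sigma^2$.

\begin{theorem}\label{thm1}
For all $m,n,l$ and $\mathbf Q$ as above, $F$ continues analytically to the disc $|s|\le c\rho$ and $M$ has no zeros there. In this disc,
\begin{equation}\label{main}
|\ln M(s)-F(s)|\le C|s|/\rho,\qquad |F'''(s)|\le C\vartheta/\rho .
\end{equation}
Consequently, the cumulants $\kappa_k$ of $I$ satisfy
\begin{equation}\label{cum}
|\kappa_k-F^{(k)}(0)|\le k!\,(C/\rho)^k\quad(k\ge1),\qquad
|\kappa_k|\le C^kk!\,\vartheta\rho^{2-k}\quad(k\ge3).
\end{equation}
\end{theorem}

Equation~\eqref{cum} follows from \eqref{main}, Cauchy's estimates and \eqref{elem}. The rest of this section proves the other assertions.

\subsection{Reduction to an Interpolation Problem}

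The variable $e^I$ is distributed as the leading $n\times n$ minor of $\mathbf U\,\mathrm{diag}(a_i)\mathbf U^\dagger$, with $\mathbf U$ Haar unitary. We now allow arbitrary $a_i>0$. The law of $I-\mu$, the function $F(s)-\mu s$ and the numbers $V,d$ are unchanged by scaling all the $a_i$. They are also unchanged by $(a_i,n)\to(1/a_i,r)$, by Jacobi's identity for complementary minors. We may therefore assume
\[
n\le r,\qquad w_0=1,\qquad a_i=p_i/(1-p_i).
\]
By continuity we may also take the $a_i$ distinct. Put
\[
\nu=n+s,\quad z_i=-1/a_i=1-1/p_i,\quad \chi(z)=\prod_i(1-p_i+p_iz),\quad \varphi=\ln\chi-n\ln z .
\]

For an integer $s\ge0$, the $s$th power of the minor is the highest weight matrix coefficient of the representation of $GL(l)$ with highest weight $(s^n,0^r)$. Its average is the normalized character. Weyl's formula and the Laplace expansion give the Gelfand--Naimark formula $M=\mathcal N/\mathcal N_0$, where
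\begin{gather}
\mathcal N(s)=\sum_{|\mathcal S|=n}\frac{\prod_{i\in\mathcal S}a_i^s}{\prod_{i\in\mathcal S,\,j\notin\mathcal S}(1-a_j/a_i)}
=\prod_ia_i^s\cdot\frac{\det[(-z_i)^{e_j}]}{\det[(-z_i)^{j-1}]},\label{N}\\
\mathcal N_0(s)=\prod_{i=1}^n\prod_{j=1}^r\Big(1+\frac s{i+j-1}\Big),\label{N0}
\end{gather}
and $(e_j)=(0,\dots,n-1,\nu,\dots,\nu+r-1)$. The formula holds for complex $s$ as well. Indeed, after scaling to $a_i\le1$, both sides are bounded and analytic for $\mathrm{Re}\,s\ge0$, and they agree at the integers.

Thus, for $s\notin\mathbb Z$, we have $M(s)=0$ exactly when a nonzero function
\begin{equation}\label{f}
f(z)=P(z)-(-z)^\nu\widetilde P(z),\qquad z\notin[0,\infty),
\end{equation}
with polynomials of degrees $\deg P<n$ and $\deg\widetilde P<r$, vanishes at all the nodes $z_i$.

We fix small constants $b$, $p_*$ and $\epsilon_0$, in this order, and then a large constant $C_0$. Two cases will be analyzed, each with a scale $\Lambda$, a center $z_c$ and a local coordinate $v$:
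\[
\begin{array}{lllll}
\text{Case-I:}& V\ge C_0,&\Lambda=V,&z_c=1,&v=(z-1)/b;\\[2pt]
\text{Case-II:}&\max|p_i|\le\hat p\le p_*,&\Lambda=n/\hat p,&z_c=0,&v=\hat pz/b.
\end{array}
\]
Besides real $p_i\in(0,1)$, we admit \emph{complex} $p_i$ with $\sum p_i=n$ and $|p_i-\bar p|\le\epsilon_0\bar p$. For these, $V$ is replaced by $V_0$ in all conditions and estimates. We then use Case-I if $\bar p>p_*/2$, and Case-II with $\hat p=2\bar p$ otherwise.

\begin{proposition}\label{prop}
In either case let $|s|\le c\Lambda$ and $s\notin\mathbb Z$. Then $M(s)\ne0$, and
\begin{equation}\label{grad}
\frac{\partial(\ln M-F)}{\partial p_i}=O(1/V),\qquad
\frac{\partial(F-\mu s)}{\partial p_i}=\Omega(p_i),\qquad \Omega'(p)=O(|s|\Lambda/V).
\end{equation}
The function $\Omega(p)$ does not depend on $i$. It is analytic for $|s|\le c\Lambda$, and for $|p|\le1$ in Case-I or $|p|\le\hat p$ in Case-II.
\end{proposition}

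In these derivatives the $a_i=p_i/(1-p_i)$ are independent variables. The derivatives of $F$ are continued analytically from $s=0$. The proof occupies the next five subsections.

\subsection{Two Model Equations}

Consider the system
\[
\frac{d\psi}{d\zeta}=\begin{pmatrix}A&B\\B&-A\end{pmatrix}\psi
\]
with the following data:
\[
\begin{array}{lllll}
\text{Case-I:}&A=\zeta/2,&B=\sqrt s,&\tau=\zeta^2/2,&N=1+|s|;\\[2pt]
\text{Case-II:}&A=\frac12+\frac{s-n}{2\zeta},&B=\sqrt{ns}/\zeta,&\tau=\zeta,&N=n+|s|.
\end{array}
\]
Our choice of constants makes $N/\Lambda$ as small as we wish in terms of $b$. For $|\tau|\ge CN$, let $\beta=\frac12\arctan(B/A)$. Let $\theta$ be the primitive of $\sqrt{A^2+B^2}$ given by
\[
\begin{array}{lll}
\text{Case-I:}&2\theta=\zeta^2/2+2s\ln\zeta+2\theta_-,&\theta_-=O(|s|^2/|\zeta|^2);\\[2pt]
\text{Case-II:}&2\theta=\zeta+(s-n)\ln\zeta+2\theta_-,&\theta_-=O(n|s|/|\zeta|).
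\end{array}
\]
Both $\beta$ and $\theta_-$ are convergent power series in $1/\zeta$. Put $\sigma_3=\mathrm{diag}(1,-1)$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The substitution $\psi=e^{-\beta J}X$ gives $X'=(\theta'\sigma_3+\beta'J)X$.

For each $k\in\mathbb Z$ there is a unique solution $\psi_k$ such that
\begin{equation}\label{wkb}
\psi_k=e^{-\beta J}\times\begin{cases}[(0,1)^T+O(1/|\tau|)]\,e^{-\theta},&k\text{ even},\\ [(1,0)^T+O(1/|\tau|)]\,e^{\theta},&k\text{ odd},\end{cases}
\end{equation}
for $|\arg\tau-k\pi|\le5\pi/4$ and $|\tau|\ge C_1N$. For fixed parameters this is classical~\cite{Olver}, so we only check uniformity. Take $k=0$, use $\tau$ as the variable, and write $X=e^{-\theta}(x_1,x_2)^T$. Then
\[
x_1(\tau)=-\int_\tau^\infty e^{2\theta(\tau)-2\theta(t)}\beta'(t)x_2(t)\,dt,\qquad
x_2(\tau)=1+\int_\tau^\infty\beta'(t)x_1(t)\,dt .
\]
Integrate along the ray from $\tau$ with direction angle $\frac3{10}\arg\tau$. On it, $|t|\ge c(|\tau|+|t-\tau|)$, $\beta'=O(1/|t|)$ and $\theta'=\frac12+O(N/|t|)$. In particular $\mathrm{Re}\,\theta$ increases at a rate at least $c$. Iteration gives $x_1=O(1/|\tau|)$ and $x_2=1+O(1/|\tau|)$. Other values of $k$ are treated identically.

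The system is traceless, so $\det(\psi_j,\psi_k)=1$ when $j$ is odd and $k=j\pm1$. Hence there are constants $\gamma_k$ with
\begin{equation}\label{stokes}
\psi_{k-1}-\psi_{k+1}=\gamma_k\psi_k,\qquad
\big|\gamma_ke^{-2(-1)^k\theta}\big|\le C\quad\text{at }\tau=C_1Ne^{\imath k\pi}.
\end{equation}
The bound holds because \eqref{wkb} applies to all three solutions at that point.

In each case we now construct a function $\zeta(z)$, analytic for $|v|<2$, and a constant $\ell$ such that
\begin{equation}\label{match}
2\theta(\zeta(z))=\varphi(z)+2g(z)-s\ln z+\ell,\qquad g=s\ln(z-z_c)+g_-,
\end{equation}
for $1/2<|v|<2$. Here $g_-$ contains only negative powers of $v$. We work in the Banach algebra of Laurent series $\sum c_kv^k$ with norm $\sum2^{|k|}|c_k|$. We also find a solution $\psi_*$ and a constant $\gamma\ne0$ with
\begin{equation}\label{conn}
\gamma\psi_1=\psi_0-\psi_* .
\end{equation}

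\subsection{Case-I: $V$ Large}

Near $z=1$ we use the principal branch of $\ln z$. Expanding each factor of $\chi$ gives $\varphi=\frac12V(z-1)^2(1+O(b))$ for $|v|\le4$. Let $\zeta_0=\sqrt{2\varphi}=\sqrt V(z-1)(1+O(b))$, and seek $\zeta=\zeta_0+\sqrt V\eta$ with $\eta$ a power series in $v$. Equation~\eqref{match} becomes
\[
\sqrt V\zeta_0\eta+\tfrac12V\eta^2+2s\ln\frac{\zeta}{\sqrt V(z-1)}+2\theta_-(\zeta)+s\ln z=2g_-+\ell-s\ln V .
\]
We must make the positive powers of $v$ on the left vanish. The remaining powers then define $g_-$ and $\ell$. Multiplication by $\sqrt V\zeta_0$ maps power series bijectively onto series of positive powers, and its inverse has norm $O(1/V)$. On a ball $\|\eta\|\le C|s|/V$, the other terms have norm and Lipschitz constant $O(|s|)$. The contraction principle gives a solution, analytic in $s$, with
\begin{equation}\label{solI}
\|\eta\|=O(|s|/V),\qquad \|g_-\|=O(|s|),\qquad \ell=s\ln V+O(|s|).
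\end{equation}

The model solutions are entire, and uniqueness in \eqref{wkb} gives $\psi_4=e^{-2\pi\imath s}\psi_0$. Take $\psi_*=\psi_2$ and $\gamma=\gamma_1=\det(\psi_0,\psi_2)$. Equation~\eqref{stokes} and $\det(\psi_3,\psi_2)=1$ yield \eqref{conn} and
\begin{equation}\label{conn3}
\gamma\psi_3=\psi_0-e^{2\pi\imath s}\psi_* .
\end{equation}
Since $s\notin\mathbb Z$, these two relations force $\gamma\ne0$.

Let $\Gamma$ be the part in $|v|>1$ of the union of $(0,\infty)$ and the circle $|z|=\varrho$, where $\varrho$ is either $1$ or $1+b^2$. Its four branches leave $|v|=1$ at $\arg\tau=k\pi+O(b)$, $k=0,\dots,3$. The branches with even $k$ lie on the real axis. On branch $k$,
\[
(-1)^k\,\mathrm{Re}\,\varphi(z)\ge cV(1+|\ln|z||).
\]
On the real axis this follows from the convexity of $\varphi$ in $\ln z$. On the circle it follows from $\mathrm{Re}\,\varphi(z)\le\varphi(\varrho)-cV(1-\cos\arg z)$ and $\varphi(\varrho)=O(Vb^4)$. The bound persists for the admitted complex $p_i$. For them $l\le4V_0/p_*$, and each factor of $\chi$ differs from $1-\bar p+\bar pz$ by $O(\epsilon_0)$, relatively on the axis and absolutely on the circle.

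Continue $\theta$ along $\Gamma$ by the right side of \eqref{match}. By \eqref{solI}, $2\theta=\varphi+s\ln V+O(N(1+|\ln|z||))$. At the reference point in \eqref{stokes}, $2\theta=s\ln N+O(N)$. Since $N\ln(V/N)$ is small compared with $V$, we obtain on branch $k$
\begin{equation}\label{jump}
\big|\gamma_ke^{-2(-1)^k\theta}\big|\le Ce^{-c\Lambda}\min(|z|,1/|v|)^4 .
\end{equation}

\subsection{Case-II: All $p_i$ Small}

Here $V\asymp n$, and we take $0\le\arg z\le2\pi$. Let $\zeta_0=\sum_i\ln(1+a_iz)$, which equals $nz(1+O(b))$ for $|v|\le4$. Seek $\zeta=\zeta_0+\Lambda\eta$, with $\eta$ a series of positive powers of $v$. Equation~\eqref{match} becomes
\[
\Lambda\eta+(s-n)\ln\frac\zeta{nz}+2\theta_-(\zeta)=2g_-+\text{constant}.
\]
Requiring the positive powers on the left to vanish is again a contraction problem, now with constant $O(N/\Lambda)$. Only $\theta_-$ contributes negative powers. The solution is analytic in $s$ and satisfies
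\begin{equation}\label{solII}
\|\eta\|=O(N/\Lambda),\qquad\|g_-\|=O(n|s|/\Lambda).
\end{equation}

Write $\psi=e^{-\zeta/2}\zeta^{-\nu/2}(y_1,y_2)^T$. The model system becomes
\[
\sqrt{ns}\,y_1=\zeta y_2'-ny_2,\qquad \zeta y_2''+(1-\nu-\zeta)y_2'+ny_2=0 .
\]
This is Laguerre's equation, and its polynomial solution gives $\psi_0$. Thus $\psi_0e^\theta$ is single valued and $\psi_2=\psi_0$. Since $\nu\notin\mathbb Z$, there is a second solution $\psi_*$, equal to $\zeta^{\nu/2}$ times an entire vector function. The solution $\psi_1$ is not a multiple of $\psi_0$. If it were a multiple of $\psi_*$, then $e^{-\zeta/2}\zeta^{-\nu/2}\psi_1$ would be entire and $O(|\zeta|^{-n})$, hence zero. So \eqref{conn} holds after rescaling $\psi_*$.

Let $\Gamma$ be the single branch $v\in(1,\infty)$, with $k=0$. On it,
\[
2\theta=\zeta_0+(s-n)\ln(nz)+O(N),\qquad
\mathrm{Re}\,\zeta_0\ge\sum_i\ln(1+\tfrac12|a_i|z)\ge c\Lambda(1+\ln v),
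\]
where the last step uses convexity in $\ln z$. At the reference point, $2\theta=(s-n)\ln N+O(N)$. Hence \eqref{jump} holds in this case too.

\subsection{Absence of Zeros}

Let $f$ have the form \eqref{f} and vanish at all the nodes, but now allow $\deg P\le n$ and $\deg\widetilde P\le r$. Define a row vector $h(z)$ for $|v|<2$ by
\[
h\,\psi_0(\zeta)=\frac{P}{\sqrt{z^\nu\chi}},\qquad
h\,\psi_*(\zeta)=\frac{e^{-\imath\pi\nu}z^\nu\widetilde P}{\sqrt{z^\nu\chi}} .
\]
It is analytic. In Case-II this holds also at $z=0$, because $\zeta/z$ is analytic and nonzero, and the matrix $(\zeta^{\nu/2}\psi_0,\zeta^{-\nu/2}\psi_*)$ is entire with a constant nonzero determinant.

For $|v|>1$, with $\arg z$ and $\arg(z-z_c)$ in $(0,2\pi)$, define
\[
u=\big(\gamma^{-1}e^{-\ell/2}\,fe^{-g}/\chi,\ \ e^{\ell/2}\,\hat f\,z^{-\nu}e^{g}\big).
\]
Here $\hat f=P-f$ inside the circle $|z|=\varrho$ of Case-I, and $\hat f=P$ everywhere else. Since $f(z_i)=0$, the vector $u$ is analytic off $\Gamma$. It is bounded, because $|s|<r$ in both cases and $|s|<n$ in Case-I. The entries of $u(\infty)$ are nonzero multiples of the coefficient of $z^r$ in $\widetilde P$ and that of $z^n$ in $P$.

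Consider the arc of $|v|=1$ between $\arg\tau\approx k\pi$ and $\arg\tau\approx(k+1)\pi$. Equations \eqref{match}, \eqref{conn} and, in Case-I, \eqref{conn3} give
\begin{equation}\label{arc}
u=h\,(\psi_{\rm odd},\psi_{\rm even})\,e^{-\theta\sigma_3}=h\,e^{-\beta J}[1+O(1/\Lambda)],
\end{equation}
where the indices are the odd and the even member of $\{k,k+1\}$. The second equality is \eqref{wkb}, since $|\tau|\asymp\Lambda$. By the first equality, \eqref{stokes} and analytic continuation, $u$ jumps across each branch of $\Gamma$ by a unipotent triangular matrix. Its off-diagonal entry is bounded by \eqref{jump}.

Split $\beta(\zeta(z))=\beta_++\beta_-$ into nonnegative and negative powers of $v$. Both parts have bounded norm. Set
\[
Y=he^{-\beta_+J}\quad(|v|<1),\qquad Y=ue^{\beta_-J}\quad(|v|>1).
\]
On $\Sigma=\Gamma\cup\{|v|=1\}$ the boundary values satisfy $Y_+=Y_-(1+\mathcal J)$. Here $\mathcal J=O(1/\Lambda)$ on $|v|=1$, and $\mathcal J$ obeys the bound \eqref{jump} on $\Gamma$. The Plemelj formula and Liouville's theorem give
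\begin{equation}\label{cauchy}
Y(v)=Y(\infty)+\frac1{2\pi\imath}\int_\Sigma\frac{Y_-(t)\mathcal J(t)}{t-v}\,dt .
\end{equation}
In the $v$-plane, $\Sigma$ is one of three fixed unions of circular arcs, segments and rays. The boundary value of the Cauchy integral is a bounded operator on $L^2(\Sigma)$~\cite{BK}. Since $\Lambda$ is large, \eqref{cauchy} implies
\begin{equation}\label{L2}
\|Y_--Y(\infty)\|_{L^2(\Sigma)}\le C|Y(\infty)|/\Lambda .
\end{equation}
If $\deg P<n$ and $\deg\widetilde P<r$, then $Y(\infty)=0$, so $Y=0$ and $f=0$. This proves $M(s)\ne0$.

The functions $f$ with the larger degrees therefore form a two-dimensional space. Choose a basis $f_1,f_2$ and stack the corresponding rows, so that $u$ and $Y$ become matrices with $Y(\infty)=1$. Fix a node $z_i$, and in Case-I choose $\varrho$ so that $z_i$ is at distance at least $b^2/2$ from the circle. Equations \eqref{jump}, \eqref{cauchy} and \eqref{L2} give
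\begin{equation}\label{dY}
Y=1+O(1/\Lambda),\qquad \frac{dY}{d(1/v)}=O(1/\Lambda)\qquad\text{at }z=z_i .
\end{equation}
The fourth power in \eqref{jump} makes this uniform for nodes close to $0$ or $\infty$.

Let $P_1,P_2$ be the polynomials $P$ of $f_1,f_2$, and let $G_j=f_j/\chi$. The function
\[
\frac{f_1(z)P_2(z_i)-f_2(z)P_1(z_i)}{z-z_i}
\]
has the form \eqref{f} with the smaller degrees, because both polynomials of its numerator vanish at $z_i$. It vanishes at the other nodes, and it is not identically zero since $\det u(z_i)\ne0$. It is therefore proportional to the upper determinant in \eqref{N}, with $z_i$ replaced by $z$. The lower determinant is proportional to $\chi(z)/(z-z_i)$. So the logarithmic derivative of their ratio with respect to $z_i$ is
\[
\frac{G_1'P_2-G_2'P_1}{G_1P_2-G_2P_1}(z_i)=g'(z_i)+(u^{-1}u')_{11}(z_i).
\]
Now $u^{-1}u'=e^{\beta_-J}Y^{-1}Y'e^{-\beta_-J}-\beta_-'J$, and $J$ has zero diagonal. With $z=1-1/p$ we have $d(1/v)/dp=O(\Lambda/V)$ at the nodes. Using \eqref{dY} and $a_i\,\partial\mu/\partial a_i=p_i$, we obtain
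\begin{equation}\label{dM}
\frac{\partial(\ln M-\mu s)}{\partial p_i}=\Omega(p_i)+O(1/V),\qquad
\Omega(p)=\frac d{dp}\big[s\ln p+g(1-1/p)\big].
\end{equation}
Up to a constant, the bracket equals $g_-$ in Case-I and $s\ln(1-p)+g_-$ in Case-II. It is analytic for $|p|\le2$ and $|p|\le2\hat p$, respectively. Equations \eqref{solI} and \eqref{solII} and Cauchy's estimates give the bound on $\Omega'$ in \eqref{grad}.

\subsection{Identification of $F$}

To finish the proof of Proposition~\ref{prop}, we show that $\Omega(p_i)=\partial(F-\mu s)/\partial p_i$. This is equivalent to
\begin{equation}\label{dF}
a_i\,\partial F/\partial a_i=s-z_ig'(z_i).
\end{equation}
Let $\Theta=z(\varphi'+2g')-s$. Differentiating \eqref{match} shows that $\Theta^2$ equals
\[
(z\zeta')^2(\zeta^2+4s)\quad\text{in Case-I},\qquad (z\zeta'/\zeta)^2[(\zeta+s-n)^2+4ns]\quad\text{in Case-II}.
\]
By Rouch\'e's theorem, the last factor has two zeros $z_\pm$ in $|v|<2$, and both lie in $|v|<1/2$. Put $\Pi=(z-z_+)(z-z_-)$, with $\sqrt\Pi\sim z$ at infinity. Then $T=\Theta/\sqrt\Pi$ extends analytically to the disc. Its only singularities are simple poles at the nodes, and $T\sim(r+s)/z$ at infinity. Hence
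\[
T(z)=\sum_i\frac1{\Delta_i(z-z_i)},\qquad\sum_i\frac1{\Delta_i}=r+s,\qquad\text{where }\Delta_i=\frac{\sqrt{\Pi(z_i)}}{z_i}.
\]
Similarly, $\sqrt\Pi\,\partial_s\Theta=\Pi\,\partial_sT+\frac12T\partial_s\Pi$ is entire and behaves like $z$ at infinity. It therefore equals $z+w$ for some $w$.

In both cases $\Pi(0)T(0)^2=\nu^2$. Differentiating this in $s$ gives $wT(0)=\nu$, and so $\Pi(0)=w^2$. Write $\Pi=(z-w)^2+4\xi wz$. The $\Delta_i$ then have the form given in \eqref{wxi}, and $wT(0)=\nu$ is the first equation there. At $s=0$ we have $g=0$ and $z_\pm=w=1$. Thus $(w,\xi)$ is the solution used in \eqref{defF}. Evaluating $\partial_s\Theta=(z+w)/\sqrt\Pi$ at $z_i$ gives
\begin{equation}\label{ds}
\partial_s[s-z_ig'(z_i)]=\frac12+\frac{wa_i-1}{2\Delta_i}.
\end{equation}

On the other hand, Eqs.~\eqref{wxi} say that
\[
L=\sum_i\ln\frac{1+wa_i+\Delta_i}2-n\ln w+s\ln\xi
\]
is stationary in $(w,\xi)$. Its stationary value $L(s;a)$ therefore satisfies $\partial_sL=\ln\xi$, and $a_i\,\partial L/\partial a_i$ equals the right side of \eqref{ds}. When all $a_i=1$, one finds $\xi=s(l+s)/[(n+s)(r+s)]$. Comparison with \eqref{defF} gives
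\begin{equation}\label{Fprime}
F'(s)=L(s;a)-L(s;1,\dots,1).
\end{equation}
So the two sides of \eqref{dF} have the same derivative in $s$, and both vanish at $s=0$. This proves Proposition~\ref{prop}.

\subsection{Proof of Theorem~\ref{thm1}}

Suppose first that one of the two cases applies. It then applies along the whole path $p_i(t)=\bar p+td_i$, $0<t\le1$. At $t=0$ we have $\ln M=F=\mu s$. For real $p_i$,
\[
V(t)=V_0(1-\vartheta t^2)\ge\max\{V,(1-t)V_0\}.
\]
Equations \eqref{grad} and \eqref{elem}, with $\sum d_i=0$, give for $|s|\le c\Lambda(t)$
\[
|\partial_t(\ln M-F)|\le\frac{CV_0}{V(t)},\qquad
|\partial_t(F-\mu s)|\le\frac{Ct|s|\Lambda(t)}{V(t)}\sum_i|d_i|^2 .
\]
The first function is meromorphic in $s$ and bounded off the integers. It is therefore analytic, and it vanishes at $s=0$. Schwarz's lemma improves its bound by a factor $C|s|/\Lambda(t)$. To the second function we apply Cauchy's estimate for the third derivative. Integration in $t$ now shows that $F$ is analytic and $M$ has no zeros for $|s|\le c\Lambda$, with
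\begin{equation}\label{pre}
|\ln M-F|\le\frac{C|s|}\Lambda,\qquad|F'''|\le\frac C{V_0\Lambda}\sum_i|d_i|^2 .
\end{equation}

We also need a scaling property. Repeat each $a_i$ exactly $j$ times and multiply $n$ and $l$ by $j$. Then $V$ becomes $jV$, and Eqs.~\eqref{wxi} and \eqref{defF} show that the new function satisfies $F_j(js)=j^2F(s)$. Taking $j$ large, we see that the assertions about $F$ alone in Case-I do not need the condition $V\ge C_0$.

There are three possibilities.

(i) \emph{Let $d\ge\epsilon_0\bar p$ and $\max p_i\le p_*$.} Case-II applies with $\hat p=\max p_i\le2d/\epsilon_0$. Thus $\rho\le C\Lambda$, and \eqref{pre} gives \eqref{main}.

(ii) \emph{Let $d\ge\epsilon_0\bar p$ and $\max p_i>p_*$.} Then $d\ge c$ and $\rho\asymp V_*$. If $V\ge C_0$, we use \eqref{pre}. If $V\le C_0$, the Appendix shows that
\begin{equation}\label{bounded}
\ln M(s)=\mu s+\tfrac12s^2\ln V_0+O(|s|),\qquad|s|\le c .
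\end{equation}
The function $F$ satisfies the same estimate. Indeed, $\sigma^2=\ln V_0+O(1)$, and $F'''=O(\vartheta)$ by the scaling property, or trivially if $V<1/4$. So \eqref{main} holds.

(iii) \emph{Let $d<\epsilon_0\bar p$.} Put $t_1=\epsilon_0\bar p/d>1$, and consider $p_i(t)$ for all complex $|t|\le t_1$. These are admitted values, with $\Lambda\asymp l$. By \eqref{pre},
\begin{equation}\label{cx}
|\ln M-F|\le C,\qquad|F'''|\le C\vartheta t_1^2/l\qquad(|s|\le cl,\ |t|\le t_1).
\end{equation}
If neither case applies, then $l$ is bounded. Equation~\eqref{cx} then follows from the boundedness of $I-\mu$ and the scaling property.

The variable $I-\mu$ is analytic in $t$ and vanishes at $t=0$. Hence the coefficient of $s^k$ in $\ln M-\mu s$ vanishes to order $k$ at $t=0$. The same holds for $F-\mu s$, because \eqref{cx} for the repeated spectra gives $F(s)=\lim_{j\to\infty}j^{-2}\ln M_j(js)$ uniformly. By Schwarz's lemma in $t$, the Cauchy bounds on the coefficients of $s^k$ improve at $t=1$ by the factor $t_1^{-k}$. Since $lt_1\asymp\rho$, the coefficient in $\ln M-F$ is at most $(C/\rho)^k$ for $k\ge1$. That in $F$ is at most $\vartheta\rho^2(C/\rho)^k$ for $k\ge3$. Summing the series completes the proof.\qed

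\section{Calculations of CDF and SF}\label{sec3}

Let $\Phi$ be the standard Gaussian CDF, let $P_{out}(R)=\mathrm{Prob}(I<R)$, and put
\[
\varepsilon=\frac1{\rho\sigma}.
\]

\subsection{Outage Formula}

\begin{theorem}\label{thm2}
For every channel in Theorem~\ref{thm1} and $-c\rho\le s\le0$, put $R=F'(s)$ and $x=|s|\sqrt{F''(s)}$. Then
\begin{align}
P_{out}(R)&=e^{F(s)-sR+x^2/2}\,\Phi(-x)\,\big[1+O((1+x)\varepsilon)\big],\label{out1}\\
P_{out}(R)&=M(s)\,e^{-sR+x^2/2}\,\Phi(-x)\,\big[1+O(\sqrt\varepsilon)\big].\label{out2}
\end{align}
For $0\le s\le c\rho$, the same formulas hold for the SF, $\mathrm{Prob}(I>R)$. Together they cover all rates with $|R-\mu|\le c'\sigma/\varepsilon$, where $c'>0$ is absolute.
\end{theorem}

\begin{proof}
By \eqref{elem} and \eqref{main}, $F''(s)=\sigma^2[1+O(|s|/\rho)]\asymp\sigma^2$. This gives the last assertion. Tilt the law of $I$ by the density $e^{sI}/M(s)$, write $\mathbb E_s$ for the new expectation, and let $X=(I-R)/\sqrt{F''(s)}$. Equation~\eqref{main} and Cauchy's estimate give $(\ln M-F)'=O(1/\rho)$ in a smaller disc. Hence
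\[
\mathbb E_se^{\imath tX}=\exp\big[-t^2/2+O(\varepsilon(|t|+|t|^3))\big],\qquad|t|\le c/\varepsilon .
\]
Esseen's inequality~\cite{Feller} bounds the uniform distance between the CDF of $X$ and $\Phi$ by
\[
C\int_{-t_0}^{t_0}\big|\mathbb E_se^{\imath tX}-e^{-t^2/2}\big|\frac{dt}{|t|}+\frac C{t_0}.
\]
With $t_0=c/\varepsilon$, this is $O(\varepsilon)$. For $s\le0$,
\[
P_{out}(R)=M(s)e^{-sR}\,\mathbb E_s[e^{xX};X<0].
\]
Integration by parts shows that the last expectation is $e^{x^2/2}\Phi(-x)+O(\varepsilon)$. Its main term is at least $c/(1+x)$, and $M(s)=e^{F(s)}[1+O(x\varepsilon)]$. This proves \eqref{out1}. It also proves \eqref{out2} unless $\varepsilon$ is small, which we now assume.

We claim that $I$ has a log-concave density. For distinct $a_i$, the eigenvalues of the nested leading submatrices of $\mathbf U\,\mathrm{diag}(a_i)\mathbf U^\dagger$ are uniformly distributed on the polytope defined by interlacing~\cite{Bary}. Their logarithms obey the same interlacing inequalities, and so have a log-linear density on a convex polytope. The MI is a linear function of these logarithms. Linear images and weak limits preserve log-concavity~\cite{Prekopa}, which proves the claim.

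The tilted density of $X$ is therefore log-concave, and its CDF is within $O(\varepsilon)$ of $\Phi$. It exceeds a positive constant somewhere in $[-3,-2]$ and somewhere in $[2,3]$, and hence on all of $[-2,2]$. Being log-concave with integral one, it is also bounded above there. Its logarithm is thus Lipschitz on $[-3/2,3/2]$, with an absolute constant. Averaging over intervals of length $\sqrt\varepsilon$ shows that it equals $\Phi'\,[1+O(\sqrt\varepsilon)]$ on $[-1,0]$. The contribution of $X<-1$ differs from its Gaussian value by $O(\varepsilon e^{-x})$. This proves \eqref{out2}. The SF is treated in the same way.
\end{proof}

\subsection{Gaussian Approximation and Skewness}

Let $\gamma_{\rm sk}=F'''(0)/\sigma^3$. By \eqref{elem} and \eqref{main}, $\gamma_{\rm sk}=O(\varepsilon)$. For $0\le x\le c/\varepsilon$ we have
\begin{equation}\label{skew}
P_{out}(\mu-x\sigma)=\Phi(-x)\exp\Big[-\frac{\gamma_{\rm sk}x^3}6+O(\varepsilon^2x^4)\Big]\,\big[1+O((1+x)\varepsilon)\big].
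\end{equation}
Indeed, the solution of $F'(s)=\mu-x\sigma$ is $s=-(x/\sigma)[1+O(x\varepsilon)]$. Taylor's formula, with $F^{(4)}=O(\vartheta/\rho^2)$, gives $F(s)-sF'(s)=-x^2/2-\gamma_{\rm sk}x^3/6+O(\varepsilon^2x^4)$. Replacing $|s|\sqrt{F''(s)}$ by $x$ changes the remaining factor in \eqref{out1} by $1+O(x\varepsilon)$.

Suppose that $\varepsilon\to0$ and $x=o(\varepsilon^{-1/2})$. Equation~\eqref{skew} shows that the Gaussian formula has vanishing relative error \emph{if and only if} $\gamma_{\rm sk}x^3\to0$. This is a precise form of the skewness rule of~\cite{LK}.

For $V\ge1/4$ the coefficient is explicit. Put $A_1=\sum p_i(1-p_i)(1-2p_i)$ and $A_2=\sum p_i^2(1-p_i)^2$. The difference of the two equations \eqref{wxi} gives $\ln(w/w_0)=\xi A_1/V+O(\xi^2)$. Their sum then gives $s=V\xi+(A_1^2/V+3A_2)\xi^2+O(\xi^3)$. Therefore
\begin{equation}\label{third}
F'''(0)=\frac1n+\frac1r-\frac1l-\frac{A_1^2}{V^3}-\frac{3A_2}{V^2}.
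\end{equation}

\section{Results and Discussion}\label{sec4}

We first examine the size of $\varepsilon$. If $V\ge V_0/2$, then $\varepsilon^{-2}\ge\vartheta\rho^2\ge V_0/4$. Otherwise $\varepsilon^{-2}\ge V_*^2\ln(V_0/V_*)\ge\frac1{16}\ln(4V_0)$. Thus, for every $m$ and $\mathbf Q$,
\[
\varepsilon\le C\big/\sqrt{\ln(1+\min(n,l-n))}.
\]
Usually $\varepsilon$ is much smaller. Suppose that $m$ and $n$ are proportional to $l$, that $m+n\le l$, and that the $q_i$ lie in a fixed compact subset of $(0,\infty)$. Then $\rho$ is of order $l$ and $\sigma$ is of order one. Equation~\eqref{out1} has vanishing relative error at all rates within $o(l)$ nats of the mean. Equation~\eqref{out2} has relative error of order at most $l^{-1/2}$ up to a fixed multiple of $l$ nats, where the outage probability is exponentially small in $l^2$.

Next we show that the scale $\rho$ in \eqref{cum} cannot be enlarged in general. Take $m=n+j$ with $j\ge1$ and equal powers $q$. Let $q\to\infty$, and then $l\to\infty$. The first $m$ of the $p_i$ tend to $n/m$ and the others to zero, so $\vartheta\to n/m$ and $\rho\to j$. The variable $I-n\ln(q/l)$ converges, with all moments, to a sum of logarithms of independent Gamma variables with shapes $j+1,\dots,m$. Hence, for $k\ge3$,
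\[
|\kappa_k|\to(k-1)!\sum_{i=j+1}^m\sum_{u\ge0}(i+u)^{-k}\ge(k-1)!\,\frac{j\min(n,j)}{(3j)^k}\ge c^kk!\,\frac nm\,j^{2-k}.
\]
This matches \eqref{cum} for every $n$, $j$ and $k\ge3$, up to the constant raised to the power $k$. In the same limit, the expansion of the digamma function gives $\kappa_1-\mu\to n/(12jm)+O(j^{-3})$. So the error $|s|/\rho$ in \eqref{main} is attained near $s=0$ when $j$ is large and $j\le n$.

Finally, consider the two examples for which the skewness is reported in~\cite{LK}. For $(m,n,l)=(3,6,12)$ with powers $(8.80,0.11,0.09)$, Eq.~\eqref{third} gives $\gamma_{\rm sk}\approx-0.62$, against the exact value $-0.621$. For $(4,3,10)$ with powers $(11,5,1.5,0.5)$, it gives about $-0.04$, against $-0.054$. This comparison is only illustrative, since the theorems contain unspecified constants.

\section{Conclusion}\label{sec5}

For every power allocation in the Jacobi MIMO channel, we have shown that the MGF of the mutual information is zero-free and close to $e^F$ in a disc of radius $c\rho$. This controls all cumulants. It also gives the outage probability with a bound on the relative error, up to $c/\varepsilon$ standard deviations from the mean. Numerical values of the constants, and the outage probability at rates beyond this window, are not determined here.

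\section*{Appendix: Proof of Equation~\eqref{bounded}}

Let $V\le C_0$, $w_0=1$ and $|s|\le1/2$. We bound $\mathcal N$ by an expansion of Borodin--Okounkov type~\cite{BO}. At most $9C_0/2$ of the $a_i$ lie in $[1/2,2]$. So there is an interval $[b_1,b_2]\subset[1/2,2]$ of length at least $c$, at distance at least $c$ from all the $a_i$. Let $\mathcal A=\{i:a_i>b_2\}$ and $\mathcal B=\{i:a_i<b_1\}$. Then
\begin{equation}\label{sums}
\sum_{\mathcal A}1/a_i+\sum_{\mathcal B}a_i\le C .
\end{equation}
We do not use $n\le r$ here, so by the symmetry $(a_i,n)\to(1/a_i,r)$ we may assume $\lambda=n-|\mathcal A|\ge0$. Note that $\lambda\le\sum_{\mathcal B}p_i\le C$. Put
\[
\omega(y)=y^{s-\lambda}\,\frac{\prod_{\mathcal A}(1-y/a_i)}{\prod_{\mathcal B}(1-a_i/y)},\qquad
D_k=\frac{\prod_{i<j}(x_i-x_j)\prod_{i<j}(y_i-y_j)}{\prod_{i,j}(x_i-y_j)},
\]
with $k$ variables $x_i$ and $k+\lambda$ variables $y_j$.

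Each set $\mathcal S$ in \eqref{N} arises from $\mathcal A$ by removing $k$ elements and adding $k+\lambda$ elements of $\mathcal B$. Divide its term by $\prod_{\mathcal A}a_i^s\prod_{\mathcal A\times\mathcal B}(1-a_j/a_i)^{-1}$. Up to a sign depending only on $k$ and $\lambda$, the quotient is the residue of $D_k^2\prod\omega(y_j)/\prod\omega(x_i)$, with the $x_i$ at the removed points and the $y_j$ at the added points. Hence
\[
\mathcal N(s)=\frac{\prod_{\mathcal A}a_i^s}{\prod_{i\in\mathcal A,\,j\in\mathcal B}(1-a_j/a_i)}
\sum_{k\ge0}\frac{\pm1}{k!\,(k+\lambda)!}\oint D_k^2\prod_{i=1}^k\frac{dx_i}{2\pi\imath\,\omega(x_i)}\prod_{j=1}^{k+\lambda}\frac{\omega(y_j)\,dy_j}{2\pi\imath}.
\]
The contours are the boundaries of $\{|x|>b_2\}$ and $\{|y|<b_1\}$, each slit along the negative axis.

By \eqref{sums}, $|\omega|\asymp1$ on the two circles, and the double product in front is bounded below. On the inner slit, the weighted arithmetic--geometric mean inequality gives
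\[
\prod_{\mathcal B}(1+a_i/|y|)\ge\prod_{\mathcal B}|y|^{-p_i}\ge c|y|^{-\lambda},
\]
so $|\omega(y)|\le C|y|^{-1/2}$. On the outer slit, $|1/\omega(x)|\le C|x|^{\lambda+1/2}$. By the Cauchy--Vandermonde identity, $\pm D_k$ is the determinant with rows indexed by the $y_j$ and columns
\[
1,\ y,\ \dots,\ y^{\lambda-1},\qquad\frac{(y/x_i)^\lambda}{x_i-y}\quad(1\le i\le k).
\]
Hadamard's inequality gives $|D_k|^2\le[C(k+\lambda)]^{k+\lambda}\prod|x_i|^{-2-2\lambda}$. All the integrals therefore converge, and the series is $O(1)$.

Thus $\mathcal N(s)\prod_{\mathcal A}a_i^{-s}$ is bounded for $|s|\le1/2$ and equals $1$ at $s=0$. By Schwarz's lemma and \eqref{sums}, $\mathcal N$ has no zeros for $|s|\le c$, and there
\[
\ln\mathcal N(s)=s\sum_i\ln(1+a_i)+O(|s|).
\]
Finally, sum over the pairs $(i,j)$ in \eqref{N0}, and let $H_k$ denote the harmonic numbers. Then
\[
\sum\frac1{i+j-1}=lH_l-nH_n-rH_r=l\ln l-n\ln n-r\ln r+O(1),
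\]
\[
\sum\frac1{(i+j-1)^2}=\ln V_0+O(1),\qquad\sum\frac1{(i+j-1)^3}=O(1).
\]
Expanding $\ln\mathcal N_0$ and subtracting it from $\ln\mathcal N$ gives \eqref{bounded}.

\end{document}
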